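\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{assum}{Assumption}
\numberwithin{equation}{section}

\title{NeurODEs with two active components:\\ how many stages make a network universal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AutoencODEs describe layers of varying width by freezing components of the state, according to a schedule chosen before training. We ask how many stages such a schedule needs in order to approximate every map from $[0,1]^d$ to $\R^d$, when only two components are active at a time. The answer depends on the norm. For the mean-field squared loss, we compute the optimal value of every schedule as the regularization vanishes, and we deduce that exactly $2d-4$ stages are needed for $d\ge4$. For uniform approximation, we show that $O(d\log^2d)$ stages suffice. This is below the quadratic count given by Kolmogorov's superposition theorem, and below the number of parameters of a linear map. For approximation in $C^k$ with $k\ge1$, the optimal number has order $d^{k+1}$ for fixed $k$, and order $k^{d-2}$ for fixed $d$. As a by-product, a fixed arrangement of $O(d\log d)$ additions and smooth univariate functions can uniformly approximate every continuous function of $d$ variables.
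\end{abstract}

\section{Introduction}
Viewing a residual network as a control system turns questions about its expressive power into questions about reachable maps. In a standard NeurODE, all the components of the state evolve together. Cipriani, Fornasier and Scagliotti \cite{CFS} extended this picture to layers of varying width. They divide the time horizon into stages and assign to the $j$-th stage a set $\A_j$ of \emph{active} components. The other components, indexed by $\I_j$, neither move nor influence the motion:
\begin{equation}\label{eq:ode}
\dot x_{\A_j}(t)=\sigma\big(W(t)\,x_{\A_j}(t)+b(t)\big),\qquad \dot x_{\I_j}(t)=0,\qquad t\in(t_{j-1},t_j).
\end{equation}
Besides the input, the state contains \emph{shadow} components, initialized at zero. One choice of active sets gives their AutoencODE, and another gives a U-net \cite[Section~2.2]{CFS}. Given a distribution $\mu_0$ of input-target pairs, the control $\theta=(W,b)$ is trained by minimizing
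\begin{equation}\label{eq:J}
J_\lambda(\theta)=\int|\Psi^\theta(x)-y|^2\,d\mu_0(x,y)+\lambda\int_0^T|\theta(t)|^2\,dt,
\end{equation}
where $\Psi^\theta$ is the input-output map of the network.

This construction introduces an object that a standard NeurODE does not have: the finite sequence of active sets, which we call the \emph{schedule}. Training cannot change it, so whatever it rules out is lost for every control. We study this restriction in the narrowest case in which components can interact.
\begin{quote}
\emph{If only two components are active at a time, how many stages are needed for one schedule to approximate every map from $[0,1]^d$ to $\R^d$, to every accuracy?}
\end{quote}
We allow any number of shadow components, and a frozen component may be used again later, as in a long skip connection.

The approximation properties of flows acting on all components are well understood, see e.g.\ \cite{LLS,DC}. Universality is also known for layers that modify a single coordinate, including approximation of derivatives \cite{Ishikawa,Lyu}, and for residual blocks with a single neuron \cite{Zhou}. In these results a layer can read the whole state, and the number of layers depends on the target. They therefore do not bound the length of a schedule.

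\paragraph{From superpositions to schedules.}
The closest earlier result is Kolmogorov's theorem \cite{Kolmogorov}, which writes every continuous function on $[0,1]^d$ as
\begin{equation}\label{eq:kolm}
f(x)=\sum_{q=0}^{2d}g_q\Big(\sum_{p=1}^d\phi_{pq}(x_p)\Big)
\end{equation}
with continuous $g_q$ and $\phi_{pq}$. Through Lemma~\ref{lem:circuit} below, it gives a schedule with $O(d^2)$ stages for uniform approximation. The fixed-size universal networks with continuous activation of \cite{MP,Yarotsky,SYZ} also use a number of operations of order $d^2$. In \cite{Maiti} the number of distinct parameters is reduced to $O(d)$, by evaluating the same subnetworks repeatedly. With discontinuous operations a linear count is easy, because one number can label a cell of a grid; optimal neuron counts for activations that need not be continuous are studied in \cite{CWW}. We do not know of an earlier subquadratic bound for continuous operations, even with a scalar output.

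Let $N_{L^2}(d)$ and $N_k(d)$ be the least numbers of stages for approximation in mean square and in $C^k$, respectively. We prove that, with an absolute constant $C$,
\begin{align}
&N_{L^2}(d)=2d-4 &&(d\ge4),\label{eq:main1}\\
&2d-4\le N_0(d)\le C\,d\log^2d &&(d\ge4),\label{eq:main2}\\
&H(d,k)\le N_k(d)\le C\min\{d,k\}^3\,H(d,k) &&(d\ge2,\ k\ge1),\label{eq:main3}
\end{align}
where
\[
H(d,k):=\frac{d}{k(k+3)}\left[\binom{d+k}{k}-1\right].
\]
Our main contribution is the upper bound in \eqref{eq:main2}. For a vector-valued map, formula \eqref{eq:kolm} has two quadratic costs: each input enters every inner sum, and each output reads every inner sum. We remove the first with a smooth sorting network. We remove the second by repeatedly splitting the outputs in two, while halving the number of values passed on. By \eqref{eq:main3}, no such saving is possible once the Jacobian has to be approximated, since $N_1(d)\ge d^2/4$. We do not determine whether the logarithmic factors in \eqref{eq:main2} are necessary.

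\medskip\noindent
The paper is organized as follows. Section~\ref{sec:model} defines schedules and relates them to circuits. Section~\ref{sec:mf} treats the mean-field problem and proves \eqref{eq:main1}. Sections~\ref{sec:unif} and~\ref{sec:der} prove \eqref{eq:main2} and \eqref{eq:main3}. The Appendix contains the controllability result needed for a single stage.

\subsection*{Combinatorial preliminaries}
We use two classical theorems.

\emph{Sorting networks} \cite{AKS}. A comparator replaces two prescribed entries of a vector by their minimum and their maximum. For every $m\ge2$ there is a fixed sequence of $O(m\log m)$ comparators that sorts every vector of $\R^m$.

\emph{The gossip problem} \cite{BS,HMS}. Suppose that each of $d\ge4$ persons knows a different item, and that in a call two persons exchange all they know. The shortest sequence of calls after which everybody knows every item has length $2d-4$.

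\section{Dynamical Model of Scheduled NeurODEs}\label{sec:model}
\subsection{Notation and basic facts}
We write $K=[0,1]^d$ and $\one=(1,\dots,1)$, and we apply $\lfloor\cdot\rfloor$ componentwise. Diffeomorphisms are smooth and preserve orientation. \emph{Smooth convergence} means uniform convergence of all derivatives on compact sets. Constants in counts of stages or gates are absolute. We work with the activation used for the reconstruction tasks in \cite[Section~5]{CFS}.

\begin{assum}\label{ass}
The activation is $\sigma(z)=\alpha z+\frac1s\log(1+e^{sz})$, with fixed $\alpha,s>0$, acting componentwise.
\end{assum}

\begin{definition}
A \emph{schedule} consists of a dimension $D\ge d$, nodes $0=t_0<\dots<t_r=T$, sets $\A_1,\dots,\A_r\subset\{1,\dots,D\}$ with at least two elements each, and distinct output indices $o_1,\dots,o_d\in\bigcup_j\A_j$. Its \emph{length} is $r$ and its \emph{width} is $\max_j|\A_j|$. For a control $\theta\in L^2$ and an input $x\in\R^d$, we solve \eqref{eq:ode} from $(x,0)\in\R^D$ and set
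\[
\Psi^\theta(x):=\big(x_{o_1}(T),\dots,x_{o_d}(T)\big).
\]
\end{definition}

The map $\Psi^\theta$ is smooth when $\theta$ is bounded.

\begin{definition}
A schedule is \emph{$C^k$-universal} if the maps $\Psi^\theta$ with bounded $\theta$ are dense in $C^k(K;\R^d)$. It is \emph{$L^2$-universal} if they are dense in $L^2(\mu;\R^d)$ for every probability measure $\mu$ on $K$. The least lengths of such schedules of width two are $N_k(d)$ and $N_{L^2}(d)$.
\end{definition}

Our constructions use the activation only through the following fact.

\begin{proposition}\label{prop:stage}
Under Assumption~\ref{ass}, let $n\ge2$ and $\tau>0$. Every diffeomorphism of $\R^n$ is a smooth limit of time-$\tau$ flows of $\dot x=\sigma(Wx+b)$ with piecewise constant controls.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

Composition is continuous for smooth convergence. Hence, in any density statement, we may replace the $j$-th stage by an arbitrary diffeomorphism of $\R^{\A_j}$.

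\subsection{From circuits to schedules}
A \emph{circuit} of \emph{size} $S$ with inputs $u_1,\dots,u_d$ is a sequence of assignments
\[
u_{d+j}=G_j(u_{a_j},u_{b_j}),\qquad a_j,b_j<d+j,\qquad j=1,\dots,S,
\]
where the \emph{gates} $G_j$ belong to $C^\infty(\R^2)$ and some of the $u_{d+j}$ are designated as outputs. Its \emph{wiring} consists of the indices $a_j,b_j$ and the output indices. In what follows, the gates may depend on the target and on the accuracy, but the wiring may not.

\begin{lem}\label{lem:circuit}
For every wiring of size $S$ with $d$ inputs and $d$ outputs, there is a schedule of width two and length $3S$ that approximates every circuit with this wiring in $C^k(K;\R^d)$, for every $k$.
\end{lem}
\begin{proof}
Assign a shadow component $u$ to each gate $G(y,z)$. The arguments of the gate range over a compact set, so we may assume that $G$ has compact support. Take $R>\sup|\partial_1G|$. Starting from $u=0$, the assignments
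\[
u\leftarrow u+y,\qquad u\leftarrow u+R^{-1}G(u,z),\qquad u\leftarrow R(u-y)
\]
produce $u=G(y,z)$ and leave the other components unchanged. Each is a diffeomorphism of a coordinate plane determined by the wiring, so Proposition~\ref{prop:stage} applies.
\end{proof}

\section{Mean-field Analysis}\label{sec:mf}
In this section the width is arbitrary. We first record which inputs can reach each component. Set $S_a^0=\{a\}$ for $a\le d$ and $S_a^0=\emptyset$ for $a>d$, and define
\[
S_a^j=\bigcup_{a'\in\A_j}S_{a'}^{j-1}\quad\text{if }a\in\A_j,\qquad S_a^j=S_a^{j-1}\quad\text{otherwise}.
\]
By induction, the $i$-th output depends only on the inputs in $S(i):=S^r_{o_i}$. For the squared loss, this is the only restriction. The proof uses the familiar device of storing quantized data in one real number, as in \cite{Park,KMR}.

\begin{thm}\label{thm:mf}
Let $\mu_0$ be a compactly supported probability measure on $\R^d\times\R^d$, and let $(X,Y)$ have law $\mu_0$. For every schedule,
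\begin{equation}\label{eq:value}
\lim_{\lambda\downarrow0}\ \inf_\theta J_\lambda(\theta)=\sum_{i=1}^d\E\,\big|Y_i-\E[Y_i\mid X_{S(i)}]\big|^2 .
\end{equation}
\end{thm}
\begin{proof}
The left-hand side equals $\inf_\theta J_0(\theta)$, and the inequality $\ge$ holds because $\Psi_i^\theta(X)$ is a function of $X_{S(i)}$. For the converse, it suffices by density to approximate $f(X)$ in mean square, where $f$ is continuous and $f_i$ depends only on $x_{S(i)}$.

Fix $\varepsilon>0$. Choose nondecreasing step functions $q_1,\dots,q_d$ with finitely many values, such that $q_p$ does not jump at an atom of $X_p$ and $q(x)=(q_p(x_p))_p$ satisfies $|f(q(X))-f(X)|\le\varepsilon$ almost surely. Let $Z$ be the product of their ranges.

We choose diffeomorphisms for the stages so that, for inputs $z\in Z$, component $a$ after stage $j$ is an injective function of $z_{S_a^j}$. This holds for $j=0$. If it holds for $j-1$, then the vector $x_{\A_j}$ entering stage $j$ is an injective function of $z_S$, where $S=\bigcup_{a\in\A_j}S_a^{j-1}$. Since $|\A_j|\ge2$, a diffeomorphism can send these finitely many distinct vectors to any prescribed distinct vectors. We prescribe images in which every single component is injective in $z_S$. This condition is generic. Thus, if $j$ is the last stage in which $o_i$ is active, so that $S=S(i)$, we can also require that component $o_i$ lie within $\varepsilon$ of $f_i(z)$.

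The resulting continuous map $\Psi$ satisfies $|\Psi_i(q(X))-f_i(X)|\le2\varepsilon$ almost surely. Away from its jumps, $q_p$ is a locally bounded pointwise limit of increasing diffeomorphisms of $\R$: mollify it and add a small multiple of the identity. Such a diffeomorphism can be included in the first stage in which $p$ is active, and an input that is never active does not affect the outputs. Dominated convergence and Proposition~\ref{prop:stage} conclude the proof.
\end{proof}

\begin{cor}\label{cor:gossip}
A schedule is $L^2$-universal if and only if $S(i)=\{1,\dots,d\}$ for every $i$. In particular, $N_{L^2}(d)=2d-4$ for $d\ge4$, and this length is attained without shadow components.
\end{cor}
\begin{proof}
The condition is sufficient by Theorem~\ref{thm:mf}, applied to $Y=f(X)$ with $f$ continuous. It is necessary because, for Lebesgue measure, $x_p$ is not a limit of functions of the other coordinates.

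For width two and $D=d$, the condition is exactly the gossip problem. If $D>d$, choose a map $\pi:\{1,\dots,D\}\to\{1,\dots,d\}$ that fixes $1,\dots,d$ and is bijective on the output indices. Replace each $\A_j$ by $\pi(\A_j)$ and discard singletons. By induction on the stages, person $\pi(a)$ knows every item of $S_a^j$. We obtain a solution of the gossip problem with at most $r$ calls, so $r\ge2d-4$.
\end{proof}

\section{Uniform Approximation}\label{sec:unif}
The previous construction fails near the jumps of the quantizers. Following Kolmogorov, we use several shifted grids, so that every input is away from the walls of at least one. The other grids may produce meaningless labels, and the circuit has to process these continuously without spoiling the result.

Fix smooth functions $\rho:\R\to[0,1]$ and $\iota:\R\to\R$ with
\[
\rho=0\ \text{on }(-\infty,\tfrac12],\qquad \rho=1\ \text{on }[1,\infty),\qquad \iota(t)=1/t\ \text{for }t\ge\tfrac12 .
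\]

\subsection{Summation by keys}
Our basic operation adds up the values that carry the same key. Sorting, taking partial sums and undoing the sort is a standard method for this in parallel computing, and smoothed comparators appear in \cite{Petersen}. What we need is a smooth version that is exact even when the zero values carry arbitrary real keys.

\begin{lem}\label{lem:keys}
For $m,n\ge1$ there is a circuit of size $O((m+n)\log(m+n))$, with inputs $(c_j,a_j)_{j=1}^m$, that returns the sums
\[
\sum_{j:\,c_j=c}a_j,\qquad c=0,\dots,n,
\]
on every input such that $c_j\in\{0,\dots,n\}$ whenever $a_j\ne0$.
\end{lem}
\begin{proof}
Append $n+2$ markers, with keys $-\frac12,\frac12,\dots,n+\frac12$ and value zero. Take a sorting network for the enlarged list, with $S=O((m+n)\log(m+n))$ comparators. Put $\eta=1/(10S)$. At a comparator whose current keys are $(c,c')$, with the minimum due in the first position, apply to the keys the matrix
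\[
\begin{pmatrix}1-\zeta&\zeta\\ \zeta&1-\zeta\end{pmatrix},\qquad \zeta=\rho\big((c-c')/\eta\big).
\]
If $|c-c'|\ge\eta$, this is the permutation performed by the comparator. Otherwise, both new keys lie between $c$ and $c'$. Let $P$ be the product of these matrices, each extended by the identity. It is doubly stochastic.

Let $c^\uparrow$ be the exactly sorted list of keys. Exact comparators are $1$-Lipschitz in the maximum norm, and each smoothed one differs from the exact one by at most $\eta$. So the final keys are within $S\eta$ of $c^\uparrow$. If $P_{lj}>0$, there is a path from position $j$ to position $l$ through positive matrix entries, and along it the key changes by at most $\eta$ per comparator. Therefore
\begin{equation}\label{eq:close}
P_{lj}>0\quad\Longrightarrow\quad|c^\uparrow_l-c_j|\le2S\eta=\tfrac15 .
\end{equation}

Let $\Lambda$ be the matrix of partial sums, and set $E=P^\top\Lambda P$, so that $E_{ij}=\sum_{l'\le l}P_{li}P_{l'j}$. If $c_j\le c_i-\frac12$, then \eqref{eq:close} shows that $P_{li}P_{l'j}>0$ forces $l'<l$. The columns of $P$ sum to one, and hence $E_{ij}=1$. In the same way, $E_{ij}=0$ if $c_j\ge c_i+\frac12$. Every nonzero value has an integer key, so the entry of $Ea$ at the marker $c+\frac12$ is $\sum_{j:\,c_j\le c}a_j$. Differences of consecutive markers give the result.

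Computing the numbers $\zeta$ and applying $P$ takes $O(S)$ gates. Applying $\Lambda$ takes $O(m+n)$ gates, and $P^\top$ is the product of the same symmetric matrices in reverse order.
\end{proof}

\subsection{Encoding}
The \emph{label} of a lattice point $z\in\{0,\dots,L\}^d$ is the integer $\sum_p(L+1)^{p-1}z_p$, which determines $z$. We now compute the labels for all the shifted grids together, using the fact that each coordinate affects few of the differences between consecutive labels.

\begin{lem}\label{lem:enc}
Let $Q>d$ and $L\ge1$ be integers. There are smooth maps $z_q:\R^d\to\R^d$ and $\omega_q:\R^d\to[0,1]$, for $q=0,\dots,Q-1$, with the following properties.
\begin{enumerate}
\item[$(i)$] $|z_q(x)-Lx|_\infty<1$, and $z_q(x)\in\Z^d$ whenever $\omega_q(x)>0$.
\item[$(ii)$] For every $x$, at least $Q-d$ of the numbers $\omega_q(x)$ equal $1$.
\item[$(iii)$] $\omega_q(x)$ and $z_q(x)-Lx$ are the values at $Lx$ of smooth $\Z^d$-periodic functions that do not depend on $L$.
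\item[$(iv)$] All the functions $\omega_q$ and $h_q:=\sum_p(L+1)^{p-1}z_{q,p}$ are computed by one circuit of size $O(Q\log Q)$, whose wiring depends only on $d$ and $Q$.
\end{enumerate}
\end{lem}
\begin{proof}
Take a smooth $\psi\ge0$ supported in $[-\frac34,\frac34]$ with $\sum_{l\in\Z}\psi(t-l)=1$. Take a smooth $\chi:\R\to[0,1]$ with compact support in $(-1,0)$ and equal to $1$ on $[-\frac34,-\frac14]$. With congruences taken modulo $Q$, set
\[
\phi_q(t)=\sum_{l\in\Z}\psi(t-l)\Big\lfloor\frac{l+q}{Q}\Big\rfloor,\qquad \chi_q(t)=\sum_{l\equiv-q}\chi(t-l).
\]
Writing $u_p=QLx_p$, define
\[
z_{q,p}=\phi_q(u_p),\qquad \nu_q=\sum_{p=1}^d\chi_q(u_p),\qquad \omega_q=\rho(1-\nu_q).
\]

Only indices with $|l-t|<1$ contribute to $\phi_q(t)$, and $|\lfloor(l+q)/Q\rfloor-l/Q|\le(Q-1)/Q$. Thus $|\phi_q(t)-t/Q|<1$. If $\phi_q(t)$ is not an integer, then two indices $l-1,l$ contribute with different floors. This forces $t-l\in[-\frac34,-\frac14]$ and $l\equiv-q$, so $\chi_q(t)=1$. Since $\omega_q>0$ implies $\nu_q<1$, we obtain $(i)$. For each $t$, at most one of the $\chi_q(t)$ is nonzero, which gives $(ii)$. Property $(iii)$ follows from $\phi_q(t+Q)=\phi_q(t)+1$ and $\chi_q(t+Q)=\chi_q(t)$.

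For $(iv)$, compute $h_0$ with $O(d)$ gates, and observe that
\begin{equation}\label{eq:diff}
h_q-h_{q-1}=\sum_{p=1}^d(L+1)^{p-1}\sum_{l\equiv-q}\psi(u_p-l),\qquad q=1,\dots,Q-1.
\end{equation}
For $e\in\{0,1\}$, the intervals $[l-\frac34,l+\frac34]$ with $l\in e+2\Z$ are disjoint. Choose a smooth function $c_e$ that equals, on each of them, the residue of $-l$ in $\{0,\dots,Q-1\}$. Lemma~\ref{lem:keys}, applied to the $2d$ pairs
\[
\Big(c_e(u_p),\ (L+1)^{p-1}\sum_{l\in e+2\Z}\psi(u_p-l)\Big),
\]
returns all the differences \eqref{eq:diff}, and partial sums give the $h_q$. The translates $\chi(\cdot-l)$ have disjoint supports, so the $\nu_q$ are obtained in the same way from $d$ pairs.
\end{proof}

\subsection{Decoding}
We identify each finite set $V$ of lattice points with a set of distinct real labels. Any function on $V$ then extends to a smooth function on $\R$, and costs one gate.

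\begin{definition}
Let $\Sigma\subset V$. A \emph{$\Sigma$-list} of length $m$ consists of $m$ pairs $(\omega_j,h_j)\in[0,1]\times\R$ such that $\max_j\omega_j=1$, and $h_j\in\Sigma$ whenever $\omega_j>0$.
\end{definition}

The next lemma shortens a list without knowing the set $\Sigma$.

\begin{lem}\label{lem:short}
Let $m,n\ge1$ and $\kappa:V\to\{0,\dots,n\}$. There is a circuit of size $O((m+n)\log(m+n))$ that turns every $\Sigma$-list of length $m$ into a $\Sigma$-list of length $n+1$, for every $\Sigma\subset V$ on which $\kappa$ is injective. Its wiring depends only on $m$ and $n$.
\end{lem}
\begin{proof}
Extend $\kappa$ smoothly to $\R$. Two applications of Lemma~\ref{lem:keys} give
\[
A_c=\sum_{j:\,\kappa(h_j)=c}\omega_j,\qquad B_c=\sum_{j:\,\kappa(h_j)=c}\omega_jh_j,\qquad c=0,\dots,n.
\]
If $A_c>0$, then $B_c/A_c$ is the unique element of $\Sigma$ on which $\kappa$ equals $c$. Moreover, some $A_c$ is at least $1$. Hence the pairs $(\rho(A_c),B_c\,\iota(A_c))$ form a $\Sigma$-list.
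\end{proof}

To use this lemma recursively, we need sets whose projections onto any $m$ coordinates have at most $m+1$ elements. The simplices of the Freudenthal triangulation, familiar from table interpolation \cite{WZ}, have this property. For $y\in\R^n$, let
\[
\Gamma(y):=\{\lfloor y+\tau\one\rfloor:\ 0\le\tau<1\}\subset\Z^n .
\]
Part $(iii)$ below is an explicit form of simplicial approximation.

\begin{lem}\label{lem:chain}
The sets $\Gamma(y)$ have the following properties.
\begin{enumerate}
\item[$(i)$] Every $w\in\Gamma(y)$ satisfies $|w-y|_\infty<1$. The projection of $\Gamma(y)$ onto a set $G$ of coordinates is $\Gamma(y_G)$.
\item[$(ii)$] The map $\kappa(w)=\sum_iw_i\bmod(n+1)$ is injective on $\Gamma(y)$.
\item[$(iii)$] There is a map $F:\R^n\to\Z^n$ such that $F(y')\in\Gamma(y)$ whenever $|y-y'|_\infty<1/(2n)$.
\end{enumerate}
\end{lem}
\begin{proof}
Part $(i)$ is immediate. As $\tau$ increases in $[0,1)$, each coordinate of $\lfloor y+\tau\one\rfloor$ increases at most once, by one. So the coordinate sums of distinct elements differ by a number in $\{1,\dots,n\}$, which proves $(ii)$.

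Any $n$ points of $\R/\Z$ leave a gap of length at least $1/n$. Hence, for each $y'$, we can choose $\tau\in[0,1)$ such that all coordinates of $y'+\tau\one$ have distance at least $1/(2n)$ from $\Z$. Set $F(y')=\lfloor y'+\tau\one\rfloor$. If $|y-y'|_\infty<1/(2n)$, then $F(y')=\lfloor y+\tau\one\rfloor$.
\end{proof}

We can now prove the main result. We state it for any number of outputs, so that it also covers encoders and scalar functions.

\begin{thm}\label{thm:unif}
For all $d,n\ge1$ there is a wiring of size at most $C\big(d\log(2d)+n\log^2(2n)\big)$ whose circuits are dense in $C(K;\R^n)$. Consequently, for $d\ge4$,
\[
2d-4\le N_0(d)\le C\,d\log^2d .
\]
\end{thm}
\begin{proof}
Fix $f\in C(K;\R^n)$ and $\varepsilon>0$. Choose $L$ such that $|f(x)-f(x')|_\infty<\varepsilon/(2n)$ whenever $|x-x'|_\infty\le1/L$. Given $x\in K$, write $y=f(x)/\varepsilon$. For $G\subset\{1,\dots,n\}$, we use the finite set
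\[
V_G=\bigcup_{x'\in K}\Gamma\big(f_G(x')/\varepsilon\big)\subset\Z^G.
\]
When $G$ is a singleton, each integer is its own label.

Apply Lemma~\ref{lem:enc} with $Q=d+1$. The pairs $(\omega_q,h_q)$ form a $\Sigma$-list for
\[
\Sigma=\{z\in\{0,\dots,L\}^d:\ |z-Lx|_\infty<1\}.
\]
With one gate per pair, replace the label of $z$ by the label of $F(f(z/L)/\varepsilon)$. By Lemma~\ref{lem:chain}$(iii)$, the result is a $\Gamma(y)$-list. Lemmas~\ref{lem:short} and~\ref{lem:chain}$(ii)$ turn it into a $\Gamma(y)$-list of length $n+1$. So far we have used $O((d+n)\log(d+n))$ gates.

Suppose that we have a $\Gamma(y_G)$-list of length $|G|+1$, with $|G|\ge2$. Split $G$ into two parts whose sizes differ by at most one. For each part $G'$, apply the projection $V_G\to V_{G'}$ to every label. By Lemma~\ref{lem:chain}$(i)$, this gives a $\Gamma(y_{G'})$-list. Lemmas~\ref{lem:short} and~\ref{lem:chain}$(ii)$, now in dimension $|G'|$, shorten it to length $|G'|+1$. This step costs $O(|G|\log|G|)$ gates. The sets at each level of the recursion are disjoint, and there are $\lceil\log_2n\rceil$ levels, so the total cost is $O(n\log^2(2n))$.

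For each $i$ we end with a $\Gamma(y_i)$-list of two pairs $(\omega,h)$ and $(\omega',h')$. Define the $i$-th output as
\[
g_i(x)=\varepsilon\,(\omega h+\omega'h')\,\iota(\omega+\omega').
\]
Since $\omega+\omega'\ge1$, the number $g_i(x)/\varepsilon$ is a convex combination of elements of $\Gamma(y_i)$. Thus $|g_i(x)-f_i(x)|<\varepsilon$ for every $x\in K$.

The wiring depends only on $d$ and $n$. For $n=d$, Lemma~\ref{lem:circuit} gives the upper bound on $N_0(d)$. The lower bound follows from Corollary~\ref{cor:gossip}, because a $C^0$-universal schedule is $L^2$-universal.
\end{proof}

\begin{rmk}
Every gate in this section is built from a bounded number of sums, products and univariate functions. Products can be eliminated through $4ab=(a+b)^2-(a-b)^2$. Hence, for $d\ge2$, a fixed arrangement of $O(d\log d)$ additions and smooth univariate functions is dense in $C(K)$. Unlike \eqref{eq:kolm}, it reuses intermediate values, and it gives approximation rather than exact representation.
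\end{rmk}

\section{Approximation of Derivatives}\label{sec:der}
Throughout this section $d\ge2$, $k\ge1$ and $M=\binom{d+k}{k}$.

\subsection{Lower bound}
The obstruction is the count of Taylor coefficients that goes back to Hilbert's thirteenth problem, see \cite{Vitushkin}.

\begin{proposition}\label{prop:lower}
We have $N_k(d)\ge H(d,k)$.
\end{proposition}
\begin{proof}
Consider a schedule of width two and length $r$, and let $x_0$ be the center of $K$. At a given point, a map of the plane has $2\big[\binom{k+2}{2}-1\big]=k(k+3)$ partial derivatives of orders $1,\dots,k$. By the chain rule, the $d(M-1)$ derivatives of these orders of $\Psi^\theta$ at $x_0$ are polynomials in the $rk(k+3)$ derivatives of the stage maps along the trajectory of $x_0$. These polynomials depend only on the schedule.

If $rk(k+3)<d(M-1)$, they are algebraically dependent. The derivatives at $x_0$ of every $\Psi^\theta$, and of every $C^k$ limit of such maps, then satisfy one nontrivial polynomial equation. A polynomial target whose derivatives violate this equation cannot be approximated.
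\end{proof}

\subsection{Upper bounds}
By density, we may assume that the target $f$ is smooth on $\R^d$. We start from the usual gluing of Taylor polynomials. Apply Lemma~\ref{lem:enc} with $Q=2d$, and set
\[
\delta=1/L,\qquad v_q=\delta z_q,\qquad \pi_q=\omega_q\,\iota\Big(\sum_{q'}\omega_{q'}\Big),
\]
so that $\sum_q\pi_q=1$. These functions and the labels $h_q$ cost $O(d^2)$ gates. At points of $K$ where $\omega_q>0$, any prescribed function of the grid point $v_q$ can be read from $h_q$ with one gate. Such a value will always be multiplied by a factor that vanishes where $\omega_q=0$.

For a family of functions depending on $\delta$, write $u=O_*(\delta^a)$ if
\[
\sup_K|\partial^\gamma u|\le C_\gamma\,\delta^{a-|\gamma|}\qquad\text{for every multi-index }\gamma,
\]
where $C_\gamma$ may depend on $d,k,f$ but not on $\delta$. Exponents add under multiplication, and a fixed smooth function of quantities that are $O_*(1)$ is $O_*(1)$. By Lemma~\ref{lem:enc}$(iii)$, the functions $\omega_q,\pi_q,v_q$ are $O_*(1)$, and $x-v_q=O_*(\delta)$.

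Let $P_v^k$ be the Taylor polynomial of $f$ of degree $k$ at $v$. We have $f(x)-P^k_v(x)=\sum_{|\beta|=k+1}R_\beta(x,v)(x-v)^\beta$ with smooth $R_\beta$. Therefore
\begin{equation}\label{eq:taylor}
f(x)-\sum_q\pi_q(x)\,P^k_{v_q(x)}(x)=O_*(\delta^{k+1}),
\end{equation}
and the left-hand side tends to zero in $C^k(K)$. The first construction evaluates this sum directly and is efficient for large $k$.

\begin{proposition}\label{prop:largek}
We have $N_k(d)\le Cd^2\binom{d+k-2}{k}$.
\end{proposition}
\begin{proof}
Put $\bar x=(x_3,\dots,x_d)$. For a grid point $v$ with label $h$, expand the $i$-th component of $P_v^k$ as
\[
\sum_{|\gamma|\le k}p_{h,i,\gamma}(x_1,x_2)\,\bar x^\gamma .
\]
There are $m=\binom{d+k-2}{k}$ terms, and the monomials $\bar x^\gamma$ cost $O(m)$ gates. The labels are integers, so the intervals $[h,h+\frac12]$ are disjoint. Hence there are smooth gates $G_{i,\gamma}$ with
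\[
G_{i,\gamma}(h+x_1/2,\,x_2)=p_{h,i,\gamma}(x_1,x_2)
\]
for every label $h$ and all $x_1,x_2\in[0,1]$. The sum in \eqref{eq:taylor} thus costs $O(1)$ gates for each of the $2d^2m$ triples $(q,i,\gamma)$. We conclude by Lemma~\ref{lem:circuit}.
\end{proof}

For fixed $k$, this bound exceeds $H(d,k)$ by a factor of order $d$, because every coefficient is read from all $2d$ grids. We avoid this for the coefficients of top degree. We group them in blocks of $d$, and each grid supplies only one linear combination per block. As in a Reed--Solomon code, any $d$ grids determine the block. The next lemma performs the decoding smoothly.

\begin{lem}\label{lem:weights}
Let $\Omega$ be the set of $\omega\in[0,1]^{2d}$ with at least $d$ entries equal to $1$. There is a circuit of size $O(d^2)$ that, given $\omega\in\Omega$ and $y_0,\dots,y_{d-1}\in\R$, returns $w\in\R^{2d}$ such that
\[
w_q=0\ \text{ if }\omega_q=0,\qquad\sum_{q=0}^{2d-1}w_q\,q^i=y_i\quad(0\le i<d),
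\]
where $0^0=1$. The vector $w$ is linear in $y$, with coefficients that are smooth in $\omega$.
\end{lem}
\begin{proof}
The form $\langle p,\tilde p\rangle=\sum_q\omega_q\,p(q)\tilde p(q)$ is positive definite on polynomials of degree less than $d$. Its monic orthogonal polynomials $p_0=1,p_1,\dots,p_{d-1}$ satisfy
\[
p_{l+1}(t)=\Big(t-\frac{\langle tp_l,p_l\rangle}{\langle p_l,p_l\rangle}\Big)p_l(t)-\frac{\langle p_l,p_l\rangle}{\langle p_{l-1},p_{l-1}\rangle}\,p_{l-1}(t),
\]
with the last term omitted for $l=0$. Each step updates the coefficients and the values at the nodes in $O(d)$ operations. The denominators are bounded below on the compact set $\Omega$, so the divisions can be performed by smooth gates.

Let $\ell$ be the linear functional with $\ell(t^i)=y_i$. With $O(d^2)$ further gates, compute
\[
w_q=\omega_q\sum_{l=0}^{d-1}\frac{\ell(p_l)}{\langle p_l,p_l\rangle}\,p_l(q).
\]
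By orthogonality, $\sum_qw_q\,p(q)=\ell(p)$ for $p=p_0,\dots,p_{d-1}$, and hence for every $p$ of degree less than $d$.
\end{proof}

\begin{proposition}\label{prop:larged}
We have $N_k(d)\le CkdM$.
\end{proposition}
\begin{proof}
For $|\beta|=k$, put $m_\beta=\sum_q\pi_q\,(x-v_q)^\beta/\beta!$, which is $O_*(\delta^k)$. Since $\partial^\beta f(v_q)-\partial^\beta f(x)=O_*(\delta)$, estimate \eqref{eq:taylor} gives
\begin{equation}\label{eq:split}
f(x)=\sum_q\pi_q\,P^{k-1}_{v_q}(x)+\sum_{|\beta|=k}m_\beta\,\partial^\beta f(x)+O_*(\delta^{k+1}).
\end{equation}
The number of multi-indices with $|\beta|=k$ lies between $d$ and $M$. Divide them into at most $2M/d$ blocks of at most $d$ elements. For a block $B=(\beta_0,\beta_1,\dots)$, set $D_{B,q}=\sum_iq^i\,\partial^{\beta_i}$. Let $w_{B,q}$ be the weights of Lemma~\ref{lem:weights} for $y_i=m_{\beta_i}$, padded with zeros. Then $w_{B,q}=O_*(\delta^k)$, and
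\[
\sum_{\beta\in B}m_\beta\,\partial^\beta f(x)=\sum_qw_{B,q}\,(D_{B,q}f)(x)=\sum_qw_{B,q}\,(D_{B,q}f)(v_q)+O_*(\delta^{k+1}).
\]
Together with \eqref{eq:split}, this shows that
\[
g(x):=\sum_q\pi_q\,P^{k-1}_{v_q}(x)+\sum_{B}\sum_qw_{B,q}\,(D_{B,q}f)(v_q)
\]
converges to $f$ in $C^k(K)$ as $\delta\to0$.

It remains to count the gates. The monomials of degree at most $k$ in $x$ and in each $x-v_q$, and the moments $m_\beta$, cost $O(dM)$. The weights cost $O(d^2)$ per block and serve all $d$ outputs, so they cost $O(dM)$ in total. Each component of $(D_{B,q}f)(v_q)$ is read from $h_q$ with one gate, so the second sum in $g$ costs $O(dM)$. In the first sum we read each coefficient of $P^{k-1}_{v_q}$ from $h_q$. The number of these coefficients is
\[
2d^2\binom{d+k-1}{k-1}=2kd\binom{d+k-1}{k}\le2kdM .
\]
The wiring depends only on $d$ and $k$, and Lemma~\ref{lem:circuit} applies.
\end{proof}

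\begin{thm}\label{thm:ck}
For all $d\ge2$ and $k\ge1$,
\[
H(d,k)\le N_k(d)\le C\min\{d,k\}^3\,H(d,k).
\]
In particular, $N_k(d)$ has order $d^{k+1}$ for fixed $k$, and order $k^{d-2}$ for fixed $d$. For $d\ge3$, no schedule of width two is $C^k$-universal for every $k$.
\end{thm}
\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. We have $H(d,k)\ge dM/(8k^2)$, so Proposition~\ref{prop:larged} gives $N_k(d)\le Ck^3H(d,k)$. Moreover,
\[
\binom{d+k-2}{k}=\frac{d(d-1)}{(d+k)(d+k-1)}\,M\le\frac{d^2M}{k^2},
\]
so Proposition~\ref{prop:largek} gives $N_k(d)\le Cd^3H(d,k)$.
\end{proof}

\subsection{Comparison with the uniform case}
Our estimates concern the length of the schedule, and they do not bound the norm of the controls. In fact, the saving in Theorem~\ref{thm:unif} is possible only with unbounded controls, already for linear targets.

\begin{proposition}
Fix a schedule of width two and length $r<d^2/4$. For almost every $A\in\R^{d\times d}$, every sequence of controls with $\Psi^{\theta_j}(x)\to Ax$ uniformly on $K$ satisfies $\|\theta_j\|_{L^2}\to\infty$.
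\end{proposition}
\begin{proof}
Since $\sigma'$ and $\sigma''$ are bounded, the stage maps are $C^1$ for every $\theta\in L^2$. Moreover, $D\Psi^\theta$ is bounded and Lipschitz on $K$, uniformly for $\theta$ in bounded subsets of $L^2$ \cite[Proposition~A.7]{CFS}. The proof of Proposition~\ref{prop:lower} with $k=1$ gives a nonzero polynomial that vanishes at every $D\Psi^\theta(x_0)$. If $(\theta_j)$ has a bounded subsequence, then by the Arzel\`a--Ascoli theorem a further subsequence of the maps $\Psi^{\theta_j}$ converges in $C^1(K)$. Thus $A$ lies in the zero set of this polynomial, which has measure zero.
\end{proof}

\appendix
\section{Appendix}
The following argument uses convex combinations of vector fields and affine changes of variables, as in \cite{LLS,DC}. We include it because we need a prescribed time and convergence of derivatives.

\begin{proof}[Proof of Proposition~\ref{prop:stage}]
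Let $\mathcal R$ be the set of diffeomorphisms that are smooth limits of controlled time-$\tau$ flows for every $\tau>0$. The activation has a zero, so any component can be kept at rest. Hence $\mathcal R$ contains the identity. It is closed under composition, and under smooth limits that are diffeomorphisms.

Let $\mathcal C$ be the set of smooth, globally Lipschitz vector fields whose forward flows lie in $\mathcal R$. The Lie--Trotter formula and the continuous dependence of flows on vector fields hold for smooth convergence, as one sees from the variational equations. Therefore $\mathcal C$ is a convex cone, and it contains every globally Lipschitz smooth limit of its elements.

Let $\eta$ be an even smooth probability density supported in $[-1,1]$. Put $\sigma_\infty(z)=\alpha z+\max\{z,0\}$ and $\bar\sigma=\sigma_\infty*\eta$. For $w\in\R^n$, $b\in\R$ and $R>0$, the field
\[
X_R(x)=e_i\int\sigma\big(R(w\cdot x+b-u)\big)\,\eta(u)\,du
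\]
is a smooth limit of convex combinations of admissible fields. Its flow at time $t/R$ is thus a smooth limit of controlled flows of duration $t/R$, which is less than $\tau$ for large $R$. Since $\sigma(Rz)/R\to\sigma_\infty(z)$ uniformly, $X_R/R$ converges smoothly to $\bar\sigma(w\cdot x+b)e_i$. Resting for the remaining time, we conclude that this field belongs to $\mathcal C$.

The choice $w=0$, $b=1$ gives $e_i\in\mathcal C$. Since $\bar\sigma(z)=\alpha z$ for $z\le-1$, the fields $(\bar\sigma(w\cdot x+b)-\alpha b)e_i$ converge to $\alpha(w\cdot x)e_i$ as $b\to-\infty$. So $\mathcal C$ contains all linear fields. It follows that $\mathcal R$ contains $GL^+(n)$, and that $\mathcal C$ is invariant under conjugation by this group. As $n\ge2$, the group is transitive on nonzero vectors. Hence $\mathcal C$ contains $\bar\sigma(w\cdot x+b)v$ for all $w,b,v$, and therefore the linear span of these fields.

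For a smooth function $\bar\sigma$ that is not a polynomial, the span of the functions $\bar\sigma(w\cdot x+b)$ is dense in $C^k$ on compact sets, for every $k$ \cite[Theorem~4.1]{Pinkus}. Thus $\mathcal C$ contains every compactly supported smooth field.

Finally, every orientation-preserving diffeomorphism of $\R^n$ is smoothly isotopic to the identity \cite[\S6]{Milnor}. Cutting off the velocity of the isotopy, we see that on any given ball it coincides with the flow of a compactly supported time-dependent field. Freezing this field on short time intervals approximates its flow by elements of $\mathcal R$. Letting the ball grow concludes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AKS} M.~Ajtai, J.~Koml\'os, E.~Szemer\'edi. Sorting in $c\log n$ parallel steps. \emph{Combinatorica} 3 (1983), 1--19.
\bibitem{BS} B.~Baker, R.~Shostak. Gossips and telephones. \emph{Discrete Math.} 2 (1972), 191--193.
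\bibitem{CWW} Z.~Cheng, L.-L.~Wang, Z.~Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628.
\bibitem{CFS} C.~Cipriani, M.~Fornasier, A.~Scagliotti. From NeurODEs to AutoencODEs: a mean-field control framework for width-varying neural networks. arXiv:2307.02279.
\bibitem{DC} Y.~Duan, Y.~Cai. A minimal control family of dynamical systems for universal approximation. arXiv:2312.12903.
\bibitem{HMS} A.~Hajnal, E.~C.~Milner, E.~Szemer\'edi. A cure for the telephone disease. \emph{Canad. Math. Bull.} 15 (1972), 447--450.
\bibitem{Ishikawa} I.~Ishikawa, T.~Teshima, K.~Tojo, K.~Oono, M.~Ikeda, M.~Sugiyama. Universal approximation property of invertible neural networks. arXiv:2204.07415.
\bibitem{KMR} F.~Koehler, V.~Mehta, A.~Risteski. Representational aspects of depth and conditioning in normalizing flows. arXiv:2010.01155.
\bibitem{Kolmogorov} A.~N.~Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114 (1957), 953--956.
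\bibitem{LLS} Q.~Li, T.~Lin, Z.~Shen. Deep learning via dynamical systems: an approximation perspective. \emph{J. Eur. Math. Soc.} 25 (2023), 1671--1709.
\bibitem{Lyu} J.~Lyu, Z.~Chen, C.~Feng, W.~Cun, S.~Zhu, Y.~Geng, Z.~Xu, Y.~Chen. Universality of parametric coupling flows over parametric diffeomorphisms. arXiv:2202.02906.
\bibitem{MP} V.~Maiorov, A.~Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing} 25 (1999), 81--91.
\bibitem{Maiti} A.~Maiti, M.~Michelle, H.~Yang. Optimal neural network approximation for high-dimensional continuous functions. Preprint, 2024.
\bibitem{Milnor} J.~Milnor. \emph{Topology from the Differentiable Viewpoint}. University Press of Virginia, 1965.
\bibitem{Park} S.~Park, C.~Yun, J.~Lee, J.~Shin. Minimum width for universal approximation. arXiv:2006.08859.
\bibitem{Petersen} F.~Petersen, C.~Borgelt, H.~Kuehne, O.~Deussen. Differentiable sorting networks for scalable sorting and ranking supervision. \emph{Proc. ICML}, 2021.
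\bibitem{Pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8 (1999), 143--195.
\bibitem{SYZ} Z.~Shen, H.~Yang, S.~Zhang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. \emph{J. Mach. Learn. Res.} 23 (2022).
\bibitem{Vitushkin} A.~G.~Vitushkin. On Hilbert's thirteenth problem and related questions. \emph{Russian Math. Surveys} 59 (2004), 11--25.
\bibitem{WZ} A.~Weiser, S.~E.~Zarantonello. A note on piecewise linear and multilinear table interpolation in many dimensions. \emph{Math. Comp.} 50 (1988), 189--196.
\bibitem{Yarotsky} D.~Yarotsky. Elementary superexpressive activations. \emph{Proc. ICML}, 2021.
\bibitem{Zhou} Q.~Zhou, X.~Zhou, X.-S.~Yang. Minimum block width for universal approximation by residual neural networks with inner width one. arXiv:2607.04597.
\end{thebibliography}
\end{document}
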